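\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[2]
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bsh}{\hat{\boldsymbol{\sigma}}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf The exact signal-to-noise analysis of the Little-Hopfield model
from a ratio of path probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the exact recursion relations of Boll\'e, Busquets
Blanco and Verbeiren for the local field and the residual overlaps of the
fully connected Little-Hopfield model. The probabilities of one and the same
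spin history are compared in the networks with and without a given neuron.
Their ratio shifts the mean of a Gaussian vector, and this shift is the
retarded self-interaction. Binary patterns are treated directly, without
differentiating the trajectories or passing through Gaussian couplings. The
proof covers every positive loading, every temperature including zero and any
finite number of time steps, and it includes self-averaging. The short-memory
approximation is shown to be exact for the spins up to the third time step and
to miss a non-zero term in the field driving the fourth.
\end{abstract}

\section{Introduction}

The parallel dynamics of attractor neural networks near saturation has been
studied mainly in two ways. The generating functional analysis (GFA) averages
the probability of a path over the patterns and arrives, by a saddle-point
calculation, at an effective single spin (see, e.g., \cite{GDM87,C01}). The
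signal-to-noise analysis (SNA) follows the cross-talk of the non-condensed
patterns from one time step to the next \cite{AM88,PZ91,BJS98}. Boll\'e,
Busquets Blanco and Verbeiren \cite{BBV03} connected the two for the fully
connected Little-Hopfield model. They found recursion relations for the local
field and the residual overlaps which contain the response to all earlier
times, and identified the usual SNA as the truncation of these relations to
the latest time. Their derivation starts from the GFA saddle point and, in a
second version, from a formal expansion of the spins in the local fields.

Rigorous results of this type are now available for large classes of iterative
algorithms. For Gaussian matrices one can use conditioning
\cite{B14,BM11,CMW20,DGPZ25} or a coupling \cite{R25}. Binary entries, as in
the Hebb rule, have required more: an enumeration of diagrams
\cite{BLM15,JP24}, or a comparison with the Gaussian case based on estimates
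for the derivatives of the trajectory with respect to the matrix
\cite{CL21,H24}. Closest to our work is the recent direct proof by Dandi,
Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ26}, which makes the dynamical
cavity method rigorous. It rests on moment bounds for such derivatives of all
orders, sorted by the connectivity of an associated graph, followed by a
Lindeberg argument. It assumes Lipschitz updates, so that for Ising spins an
approximation of the sign function has to be added.

Our aim is to show that none of this machinery is needed for the result of
\cite{BBV03}. Instead of asking how the trajectory changes when a neuron is
removed, we keep the trajectory fixed and ask how its probability changes. At
positive temperature this probability is an explicit product over sites and
times, so the only function to be expanded is $\ln\cosh$. The probabilistic
input is Hoeffding's inequality, Chebyshev's inequality and the central limit
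theorem (CLT) for independent signs. The equations close by an identity which
holds at finite size, and zero temperature follows by continuity.

The ingredients have a history. The dynamical cavity method is described in
\cite{MPV87}, and Clark \cite{Cl25} applies it heuristically to the Hopfield
model, removing both a neuron and a pattern. Changes of measure on path space
underlie the large deviation approach to spin-glass dynamics \cite{BG97} and
the universality proofs for independent asymmetric couplings
\cite{MS02,DLZ19,AH26}. That an asymptotically Gaussian log-likelihood ratio
shifts the mean of a statistic is Le Cam's third lemma \cite{V98}. Controlling
a smoothing of the dynamics through the norm of the coupling matrix is also
standard \cite{CL21}. What we add is the use of Le Cam's argument to carry out
the cavity step in the presence of feedback.

Section 2 defines the model and states the result. In Section 3 we calculate
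the ratio of path probabilities, and in Section 4 we deduce the result from
it. Section 5 compares the exact dynamics with the short-memory approximation.
We end with a few remarks in Section 6.

\section{The Little-Hopfield model and its effective dynamics}

\subsection{The model}

A network of $N$ Ising spins stores $p$ patterns $\bxi^\mu$, where
$p/N\to\alpha\in(0,\infty)$ and the $\xi_i^\mu$ are independent fair signs.
The first pattern is the condensed one and we write $\xi_i=\xi_i^1$. The pairs
$(\xi_i,\sigma_i(0))$ are independent copies of a fixed pair
$(\xi,\sigma(0))$, and they are independent of the other patterns. The
couplings are $J_{ij}=N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$ for $i\ne j$ and
$J_{ii}=0$. The parallel dynamics at temperature $T=1/\beta\ge0$ is
\begin{equation}\label{dyn}
 \sigma_i(s+1)=\sgn\big(h_i(s)+T\gamma_i(s)\big),\qquad \bh(s)=J\bs(s),
\end{equation}
with $\sgn0=1$ and independent thermal fields $\gamma_i(s)$ of density
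$\frac12(1-\tanh^2\gamma)$.

We fix a final time $t$, and time indices run over $0,\dots,t$. Bold letters
are vectors indexed by sites or patterns, a plain symbol without its time
argument is a whole history, and $\dagger$ denotes transposition. We write
$|\bv a|$ for the Euclidean norm, $|\bv a|_N=|\bv a|/\sqrt N$, and $\|\cdot\|$
for the operator norm. For random quantities, $o(\cdot)$ and $O(\cdot)$ are
meant in probability as $N\to\infty$.

Let $A$ be the matrix with entries $\xi_i^\mu/\sqrt N$, $\mu>1$. The overlap is
$m_N(s)=\bxi^1\cdot\bs(s)/N$, the residual overlaps are
$r_N^\mu(s)=(A\bs(s))_\mu$, and the splitting into signal and noise reads
\begin{equation}\label{split}
 h_i(s)=\xi_i\,m_N(s)+(A^\dagger A\bs(s))_i-\frac pN\,\sigma_i(s).
\end{equation}
For unit vectors $\bv a,\bv b$, Hoeffding's inequality bounds the probability
of $|\bv a\cdot A\bv b|>\lambda$ by $2e^{-N\lambda^2/2}$. The norm $\|A\|$ is
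at most twice the maximum of $|\bv a\cdot A\bv b|$ over $1/4$-nets of the two
unit spheres, which can be chosen to contain at most $9^{N+p}$ pairs. Hence
\begin{equation}\label{norm}
 \|A\|=O(1),\qquad \|J\|\le1+\|A\|^2+p/N=O(1).
\end{equation}

For $T>0$, (\ref{dyn}) is the Glauber dynamics. Given the patterns and the
initial state, a path has probability $\prod_iW(\sigma_i|h_i)$, where
\begin{equation}\label{W}
 W(\sigma|h)=\prod_{s<t}\frac{e^{\beta\sigma(s+1)h(s)}}{2\cosh\beta h(s)}.
\end{equation}
We denote the first two derivatives of $\ln W$ with respect to $h(s)$ by
$\hat\sigma(s)$ and $-q(s)$. They vanish for $s=t$, and for $s<t$
\begin{equation}\label{hat}
 \hat\sigma(s)=\beta[\sigma(s+1)-\tanh\beta h(s)],\qquad
 q(s)=\beta^2[1-\tanh^2\beta h(s)].
\end{equation}
Given the patterns and the spins up to time $s$, the $\hat\sigma_i(s)$ are
independent, centred and bounded by $2\beta$, with variances
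$q_i(s)\le\beta^2$.

\subsection{The effective local field}\label{sec:eff}

By a kernel $K=(m,R,D)$ we mean a vector $m$, a strictly lower triangular
matrix $R$ and a positive semidefinite matrix $D$, all indexed by time. Every
kernel defines a single-spin process $X=(\xi,\sigma,h)$ through
\begin{equation}\label{eff}
 h=\xi m+\alpha R\sigma+\sqrt\alpha\,\eta,\qquad
 \sigma(s+1)=\sgn\big(h(s)+\theta(s)+T\gamma(s)\big).
\end{equation}
Here $\eta$ is centred Gaussian with covariance $D$, and $\eta$, $\gamma$ and
$(\xi,\sigma(0))$ are independent. The external field $\theta$ is set to zero
after differentiation. Averages are written $\av{\cdot}_K$. For $T>0$,
\begin{equation}\label{path}
 \av f_K=\E_{\xi,\sigma(0),\eta}\sum_{\sigma(1),\dots,\sigma(t)}
 W(\sigma|h+\theta)\,f(\xi,\sigma,h).
\end{equation}
Writing $\eta=D^{1/2}z$ with $z$ standard Gaussian, we see that this is
continuous in $K$ whenever $f$ is continuous and of polynomial growth.

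The correlation and response matrices are
\begin{equation}\label{CG}
 C(s,s')=\av{\sigma(s)\sigma(s')}_K,\qquad
 G(s,s')=\frac{\partial\av{\sigma(s)}_K}{\partial\theta(s')},
\end{equation}
and $G$ is strictly lower triangular by causality. The spins depend on $\eta$
and $\theta$ only through $\sqrt\alpha\,\eta+\theta$, so Gaussian integration
by parts gives
\begin{equation}\label{ibp}
 \av{\sigma(s)\eta(s')}_K=\sqrt\alpha\sum_{s''<s}G(s,s'')D(s'',s').
\end{equation}
For $T>0$ this is justified by (\ref{path}). For $T=0$, row $s$ of $G$ exists
and obeys (\ref{ibp}) provided $D$ is positive definite on the times before
$s$, because $\theta$ can then be moved into the Gaussian density.

The self-consistency equations of the GFA are
\begin{equation}\label{sc}
 m=\av{\xi\sigma}_K,\qquad R=(I-G)^{-1}G,\qquad
 D=(I-G)^{-1}C(I-G^\dagger)^{-1}.
\end{equation}
For every $T\ge0$ they have exactly one solution $K_\star$, and its $C$ and
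$D$ are positive definite. Indeed, $m(0)$ is given and $D(0,0)=1$. Suppose
that the kernel is known up to time $s$, with $D$ positive definite. Then
(\ref{eff}) determines $m$, $C$ and $G$ up to time $s+1$, and (\ref{sc})
extends $R$ and $D$ by one row and column. Moreover, given $\sigma(0)$, every
value of $(\sigma(1),\dots,\sigma(s+1))$ has positive probability. These
$s+2$ spins therefore obey no linear relation, so $C$ and $D$ remain positive
definite.

\subsection{Recursion relations}

We can now state the main result of \cite{BBV03} as a limit theorem for the
histories $X_i=(\xi_i,\sigma_i,h_i)$ of the finite network.

\medskip\noindent{\bf Theorem.} {\it Let $\alpha>0$, $T\ge0$ and $t$ be fixed,
and let $m$, $C$ and $G$ be those of $K_\star$.

{\rm(i)} For every bounded Lipschitz function $f$,
\begin{equation}\label{lln}
 \frac1N\sum_if(X_i)\longrightarrow\av f_{K_\star}\quad\mbox{in probability}.
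\end{equation}
In particular, by symmetry, each $X_i$ converges in law. The limiting local
field satisfies
\begin{equation}\label{hrec}
 h(s)=\xi m(s)+\sum_{s'<s}G(s,s')\big[h(s')-\xi m(s')+\alpha\sigma(s')\big]
 +\sqrt\alpha\,\phi(s),
\end{equation}
where $\phi$ is centred Gaussian with covariance $C$, independent of
$(\xi,\sigma(0),\gamma)$.

{\rm(ii)} For each $\mu>1$, the history $r_N^\mu$ converges in law to the
solution of
\begin{equation}\label{rrec}
 r(s)=\tilde r(s)+\sum_{s'<s}G(s,s')\,r(s'),
\end{equation}
where $\tilde r$ is centred Gaussian with covariance $C$.}

\medskip
The form (\ref{hrec}) is immediate. Put $\phi=(I-G)\eta$, which has covariance
$C$ by (\ref{sc}). Since $I+R=(I-G)^{-1}$, equation (\ref{eff}) gives
$(I-G)(h-\xi m+\alpha\sigma)=\alpha\sigma+\sqrt\alpha\,\phi$, and this is
(\ref{hrec}). Likewise, (\ref{rrec}) says that $r$ is Gaussian with covariance
$D$, and squaring it gives the recursion for the variance of the noise,
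\begin{equation}\label{Drec}
 D(s,s)=1+(GDG^\dagger)(s,s)+2\big(G(I-G)^{-1}C\big)(s,s).
\end{equation}
It remains to prove the two convergence statements. We take $T>0$ until
Section~\ref{sec:zero}.

\section{Removing a neuron or a pattern}

\subsection{The non-condensed patterns}

To apply the CLT we need to know that no further pattern condenses in a finite
time, i.e.,
\begin{equation}\label{deloc}
 \max_{\mu>1}\frac1N\Big(|\bxi^\mu\cdot\bs(s)|+|\bxi^\mu\cdot\bsh(s)|\Big)=o(1).
\end{equation}
A crude estimate is enough. If $\sgn a_i\ne\sgn b_i$, then
$|a_i|\le|a_i-b_i|$. Thus, for every $\varepsilon>0$,
\begin{equation}\label{sign}
 \tfrac14|\sgn\bv a-\sgn\bv b|_N^2\le
 \frac1N\#\{i:|a_i|\le\varepsilon\}+\varepsilon^{-2}|\bv a-\bv b|_N^2 .
\end{equation}
Let $\bs^\mu,\bh^\mu,\bsh^\mu$ be obtained by running (\ref{dyn}) without
pattern $\mu$, with the same initial state and thermal fields. They are
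independent of $\bxi^\mu$. By Hoeffding's inequality and a union bound,
(\ref{deloc}) holds with $\bs^\mu,\bsh^\mu$ in place of $\bs,\bsh$.
Furthermore,
\[
 |\bh(s)-\bh^\mu(s)|_N\le\|J\|\,|\bs(s)-\bs^\mu(s)|_N
 +\frac{|\bxi^\mu\cdot\bs^\mu(s)|+1}N .
\]
So if $\max_\mu|\bs(s)-\bs^\mu(s)|_N=o(1)$, the same holds for the fields at
time $s$. Now use (\ref{sign}) with $\bv a=\bh(s)+T\bv\gamma(s)$ and
$\bv b=\bh^\mu(s)+T\bv\gamma(s)$. The first term on the right does not depend
on $\mu$, and its mean is at most $\beta\varepsilon$ because the density of
$\gamma$ is at most $1/2$. As $\varepsilon$ is arbitrary, the spins at time
$s+1$ are again uniformly close. By induction this holds at all times, and by
(\ref{hat}) it holds for $\bsh$ too. The Cauchy-Schwarz inequality gives
(\ref{deloc}). The argument is unchanged if one neuron is deleted from the
network.

\subsection{The ratio of path probabilities}\label{sec:ratio}

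We form a reduced network by deleting either neuron $1$ or a pattern $\mu>1$,
keeping the normalization $1/N$ of the couplings. The index $j$ runs over the
remaining neurons, and $\bs'(s)$ is the vector of their spins. This time we do
not run the dynamics again. The quantities $\bh',\bsh',q'_j,m'$ are calculated
from the \emph{same} spin path, using the reduced network.

The two cases are treated together by means of the notation
\[
\begin{array}{c|c|c}
 &\mbox{neuron $1$ deleted}&\mbox{pattern $\mu$ deleted}\\ \hline
 \bv x&(\xi_1^\nu)_{\nu>1}&\bxi^\mu\\
 U&A^\dagger\mbox{ without its first row}&\mbox{identity}\\
 \tau(s)&\sigma_1(s)&r_N^\mu(s)\\
 \zeta_j(s)&\xi_j\xi_1\sigma_1(s)/N&-\sigma_j(s)/N
\end{array}
\]
and
\begin{equation}\label{uv}
 \bv w=U\bv x/\sqrt N,\qquad u(s)=\bv w\cdot\bs'(s),\qquad
 v(s)=\bv w\cdot\bsh'(s).
\end{equation}
In both cases the Hebb rule gives
\begin{equation}\label{delta}
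 \delta_j(s)\equiv h_j(s)-h'_j(s)=\tau(s)w_j+\zeta_j(s).
\end{equation}
The quantity we are after is $h_1=\xi_1m'+u$ in the first case and
$r_N^\mu=u$ in the second.

Let $P$ be the true joint law of the patterns and spin paths. Let $Q$ be the
law under which the patterns and initial state are as before, but the
remaining spins follow the Glauber dynamics with fields $\bh'$. If neuron $1$
is deleted, we let $\sigma_1(1),\dots,\sigma_1(t)$ be independent fair signs
under $Q$. Then, in the two cases respectively,
\begin{equation}\label{dPdQ}
 \frac{dP}{dQ}=2^t\,W(\sigma_1|h_1)\,L\quad\mbox{and}\quad\frac{dP}{dQ}=L,
 \qquad\mbox{where}\quad L=\prod_j\frac{W(\sigma_j|h_j)}{W(\sigma_j|h'_j)}.
\end{equation}

Let $\F_s$ be generated by the patterns of the reduced network and its spins
up to time $s$, and put $\F=\F_t$. Under $Q$, the signs $\bv x$ are
independent of $\F$, and in the first case $(\xi_1,\sigma_1)$ is independent
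of $(\bv x,\F)$. Let $\Gamma$ be the covariance matrix of $(u,v)$ given $\F$
under $Q$, with blocks $\Gamma_{uu},\Gamma_{uv},\Gamma_{vv}$. Its entries are
$\bv a\cdot UU^\dagger\bv b/N$, with $\bv a,\bv b$ among the $\bs'(s)$ and
$\bsh'(s)$, and they are $O(1)$ by (\ref{norm}). We claim that, under $Q$,
\begin{align}
 \E\big[e^{i\lambda\cdot(u,v)}\,\big|\,\F\big]
   &=e^{-\lambda\cdot\Gamma\lambda/2}+o(1)
   \quad\mbox{for every fixed }\lambda,\label{clt}\\
 \Gamma_{uv}(s',s)&=o(1)\quad\mbox{for }s'\le s,\label{causal}\\
 \ln L&=\tau\cdot v-\tfrac12\,\tau\cdot\Gamma_{vv}\tau+o(1).\label{lan}
\end{align}

First, $\lambda\cdot(u,v)=\bv c\cdot\bv x$, where $\bv c$ is $\F$-measurable
and $|\bv c|^2=\lambda\cdot\Gamma\lambda$. We have $\max_k|c_k|=o(1)$. For a
deleted neuron this is (\ref{deloc}) for the reduced network, and for a
deleted pattern the $c_k$ are uniformly of order $N^{-1/2}$. The left-hand
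side of (\ref{clt}) is $\prod_k\cos c_k$, so (\ref{clt}) follows.

Next, for an $\F_s$-measurable vector $\bv a$, the conditional second moment
of $\bv a\cdot\bsh'(s)$ is at most $\beta^2|\bv a|^2$. Take
$\bv a=UU^\dagger\bv b/N$, of length $O(N^{-1/2})$. The choice
$\bv b=\bs'(s')$ with $s'\le s$ gives (\ref{causal}). The choice
$\bv b=\bsh'(s')$ with $s'<s$ shows that the off-diagonal entries of
$\Gamma_{vv}$ are $o(1)$. In the same way $\bv\zeta(s)\cdot\bsh'(s)=o(1)$,
since $\bv\zeta(s)$ is $\F_s$-measurable up to an overall sign and has length
at most $N^{-1/2}$.

Finally, $\ln\cosh$ has a bounded third derivative, so that
\[
 \ln L=\sum_{s,j}\Big[\delta_j(s)\hat\sigma'_j(s)
  -\tfrac12q'_j(s)\delta_j(s)^2\Big]+O\Big(\sum_{s,j}|\delta_j(s)|^3\Big).
\]
The diagonal entries of $UU^\dagger$ equal $(p-1)/N$ or $1$, and
$\E w_j^4\le3(UU^\dagger)_{jj}^2/N^2$. Hence $|\bv w|=O(1)$ and
$\sum_j|w_j|^3=o(1)$. Also $\tau=O(1)$, because $\E\tau(s)^2=1$ under $Q$.
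Inserting (\ref{delta}) we obtain
\[
 \ln L=\tau\cdot v-\tfrac12\sum_s\tau(s)^2\sum_jq'_j(s)w_j^2+o(1).
\]
It remains to compare the two quadratic forms
\[
 \sum_jq'_j(s)w_j^2=\frac1N\,\bv x\cdot U^\dagger\diag(q'_j(s))\,U\bv x,\qquad
 \Gamma_{vv}(s,s)=\frac1N\,\bsh'(s)\cdot UU^\dagger\bsh'(s).
\]
Given $\F_s$ they have the same mean, $N^{-1}\sum_jq'_j(s)(UU^\dagger)_{jj}$.
If $M$ is symmetric and the $z_k$ are independent, centred and bounded by $c$,
expanding the square gives $\Var(\bv z\cdot M\bv z)\le2c^4\Tr M^2$. Both
matrices above have rank at most $N$ and norm $O(1)$, so both conditional
variances are $O(1/N)$. This proves (\ref{lan}).

To return from $Q$ to $P$ we use Le Cam's observation. Suppose that
$(Y_N,dP/dQ)$ converges in law under $Q$ to $(Y,\Lambda)$, and that
$\E\Lambda=1$. Non-negative variables which converge in law together with
their means are uniformly integrable. Therefore
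\begin{equation}\label{lecam}
 \E_P\,g(Y_N)\longrightarrow\E\,[\Lambda\,g(Y)]
 \quad\mbox{for every bounded continuous }g.
\end{equation}

\section{The exact signal-to-noise analysis}

\subsection{The local field}

We define a random kernel $K_N=(m_N,R_N,D_N)$ by
\begin{equation}\label{KN}
 \alpha D_N(s,s')=\frac{\bs(s)\cdot A^\dagger A\bs(s')}N,\qquad
 \alpha R_N(s,s')=\frac{\bs(s)\cdot A^\dagger A\bsh(s')}N\quad(s'<s).
\end{equation}
It is $O(1)$ by (\ref{norm}). We first show that the network is described by
its own kernel, in the sense that for bounded Lipschitz $f$
\begin{equation}\label{Z}
 Z_N\equiv\frac1N\sum_if(X_i)-\av f_{K_N}=o(1).
\end{equation}

Delete neuron $1$. Let $K'=(m',R',D')$, where $\alpha D'=\Gamma_{uu}$ and
$\alpha R'$ is the strictly lower triangular part of $\Gamma_{uv}$, and put
$Z'=N^{-1}\sum_jf(\xi_j,\sigma_j,h'_j)-\av f_{K'}$. Both are $\F$-measurable.
The matrices $D',R'$ are given by (\ref{KN}) with $\bs',\bsh'$, extended by
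zero at site $1$, in place of $\bs,\bsh$. Since
$\sum_j\delta_j(s)^2=\sum_jJ_{j1}^2\le\|J\|^2$, this replacement moves each
vector by $O(1)$ in Euclidean norm. Hence $K_N-K'=o(1)$ and, by the continuity
of (\ref{path}), $Z_N-Z'=o(1)$ under $P$. By the symmetry between the neurons
and the boundedness of $f$,
\begin{equation}\label{Z2}
 \E_PZ_N^2=\E_P\,Z_N\big[f(X_1)-\av f_{K_N}\big]
 =\E_P\,Z'\big[f(X_1)-\av f_{K'}\big]+o(1).
\end{equation}

Every subsequence has a further subsequence along which
$(Z',K',\Gamma,u,v,\xi_1,\sigma_1)$ converges in law under $Q$, say to
$(Z,K,\Gamma,u,v,\xi,\sigma)$. In the limit, $(\xi,\sigma)$ is independent of
the other variables. By (\ref{clt}), $(u,v)$ is centred Gaussian with
covariance $\Gamma$ given $(Z,K,\Gamma)$. We have $\Gamma_{uu}=\alpha D$ and,
by (\ref{causal}), $\Gamma_{uv}=\alpha R$. By (\ref{lan}), the density
(\ref{dPdQ}) converges jointly with these variables to
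\[
 \Lambda=2^t\,W(\sigma|\xi m+u)\,
 \exp\big(\sigma\cdot v-\tfrac12\sigma\cdot\Gamma_{vv}\sigma\big).
\]
For fixed $\sigma$, weighting the Gaussian law with this exponential leaves
its mass and covariance unchanged and shifts the mean of $u$ by
$\Gamma_{uv}\sigma$. The field $\xi m+u$ thereby becomes
\[
 \xi m+\alpha R\sigma+\sqrt\alpha\,\eta ,
\]
which is (\ref{eff}). The factor $2^t$ turns the average over
$\sigma(1),\dots,\sigma(t)$ into the sum in (\ref{path}). Thus
\[
 \E\big[\Lambda\,f(\xi,\sigma,\xi m+u)\,\big|\,Z,K\big]=\av f_K,\qquad
 \E[\Lambda\,|\,Z,K]=1 .
\]
By (\ref{lecam}), the right-hand side of (\ref{Z2}) tends to
$\E\,Z[\av f_K-\av f_K]=0$. This proves (\ref{Z}).

\subsection{Self-consistency}

To identify $K_N$ we note that it is itself an average over sites. By
(\ref{split}), the vector $A^\dagger A\bs(s)$ has components
$y_i(s)=h_i(s)-\xi_im_N(s)+(p/N)\sigma_i(s)$, so that
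\[
 \alpha D_N(s,s')=\frac1N\sum_i\sigma_i(s)y_i(s'),\qquad
 \alpha R_N(s,s')=\frac1N\sum_iy_i(s)\hat\sigma_i(s')\quad(s'<s).
\]
Expand $y_i$ and take $m_N$ and $p/N$ outside the sums. The functions being
averaged are then bounded and Lipschitz, except for at most one factor $h(s)$.
Cutting this factor off at $\pm\ell$ changes the two averages in (\ref{Z}) by
at most a constant times $|\bh(s)|_N^2/\ell\le\|J\|^2/\ell$ and
$\av{h(s)^2}_{K_N}/\ell$, respectively. Both numerators are $O(1)$, so
(\ref{Z}) holds for these functions as well. By the continuity of
(\ref{path}), every subsequential limit in law $K$ of $K_N$ satisfies, almost
surely,
\[
 m=\av{\xi\sigma}_K,\qquad \alpha D=\av{\sigma y^\dagger}_K,\qquad
 \alpha R(s,s')=\av{y(s)\hat\sigma(s')}_K\quad(s'<s),
\]
with $y=h-\xi m+\alpha\sigma=\alpha(I+R)\sigma+\sqrt\alpha\,\eta$.

Differentiating (\ref{path}) with respect to $\theta$ gives
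$\av{\sigma\hat\sigma^\dagger}_K=G$. It also gives
$\av{\eta\hat\sigma^\dagger}_K=0$, because the law of $\eta$ does not depend
on $\theta$. Together with (\ref{ibp}) this yields
\begin{equation}\label{close}
 R=(I+R)G,\qquad D=C(I+R)^\dagger+GD,
\end{equation}
where both sides of the first equation vanish on and above the diagonal. The
first equation says that $I+R=(I-G)^{-1}$, and the second then becomes the
last equation of (\ref{sc}). So $K=K_\star$ by uniqueness. Hence
$K_N\to K_\star$ in probability, and (\ref{Z}) gives (\ref{lln}). This proves
part (i) for $T>0$.

We remark that the response function of the finite network, averaged over
sites and patterns, is $\E\,\bs(s)\cdot\bsh(s')/N$ by (\ref{W}). It therefore
converges to $G(s,s')$.

\subsection{The residual overlaps}

Now delete pattern $\mu$, so that $\tau=u=r_N^\mu$ and $U$ is the identity.
Under $Q$ the reduced network is a Little-Hopfield model with $p-1$ patterns,
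and part (i) applies to it. Hence $\Gamma$ tends to a constant matrix, with
$\Gamma_{uu}=C$ and $\Gamma_{uv}=G$. By (\ref{clt}) and (\ref{lan}), $(u,v)$
has a Gaussian limit with this covariance, and $dP/dQ$ converges jointly with
it to $\Lambda=\exp(u\cdot v-\frac12u\cdot\Gamma_{vv}u)$.

Let $\rho$ be the centred Gaussian density with covariance $C$. In terms of
the conditional Gaussian law of $v$ given $u$, the shift used above reads
\[
 \E\big[\exp(\tau\cdot v-\tfrac12\tau\cdot\Gamma_{vv}\tau)\,\big|\,u\big]
 =\frac{\rho(u-G\tau)}{\rho(u)} .
\]
Both sides are continuous, so this holds for all $\tau$ and $u$, in particular
for $\tau=u$. Thus
\[
 \E[\Lambda g(u)]=\int g(u)\,\rho\big((I-G)u\big)\,du .
\]
Since $\det(I-G)=1$, we have $\E\Lambda=1$. By (\ref{lecam}), $(I-G)r_N^\mu$
converges under $P$ to the law with density $\rho$. This is part (ii) for
$T>0$.

\subsection{Zero temperature}\label{sec:zero}

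We indicate the temperature by a superscript. First, as $T\to0$, the kernel
$K_\star^T$ tends to $K_\star^0$ and the effective process converges in law.
Suppose that the kernels converge up to time $s$, and on these times take
$\eta^T=(D^T)^{1/2}z$ with common $z$, $\gamma$, $\xi$ and $\sigma(0)$. Each
$h^0(s')$ is a non-degenerate Gaussian variable plus a term taking finitely
many values, so it is almost surely non-zero. By (\ref{eff}), the fields up to
time $s$ and the spins up to time $s+1$ converge almost surely. Hence $m$ and
$C$ converge up to time $s+1$. So does $G$, by (\ref{ibp}) and the
invertibility of $D^0$, and (\ref{sc}) completes the induction.

Second, run the finite networks at temperatures $T$ and $0$ with the same
patterns and initial state. Call a quantity negligible if it tends to zero in
probability when first $N\to\infty$ and then $T\to0$. We show that
$d(s)=|\bs^T(s)-\bs^0(s)|_N$ is negligible. We have $d(0)=0$. If $d(s)$ is
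negligible, so is $|\bh^T(s)-\bh^0(s)|_N\le\|J\|\,d(s)$, and so in any case is
$T|\bv\gamma(s)|_N$. Apply (\ref{sign}) with $\bv a=\bh^T(s)$, once with
$\bv b=\bh^T(s)+T\bv\gamma(s)$ and once with $\bv b=\bh^0(s)$. By part (i) for
$T>0$ and the previous paragraph, the first term on the right satisfies
\[
 \limsup_{T\to0}\,\limsup_{N\to\infty}\,
 \E\,\frac1N\#\{i:|h_i^T(s)|\le\varepsilon\}
 \le\mbox{Prob}\big[\,|h^0(s)|\le\varepsilon\,\big].
\]
This vanishes as $\varepsilon\to0$, so $d(s+1)$ is negligible by the triangle
inequality.

Consequently the averages of a Lipschitz function over the two networks differ
by a negligible amount, which gives part (i) at $T=0$. Furthermore,
\[
 \frac1N\sum_{\mu>1}\big(r_N^{\mu,T}(s)-r_N^{\mu,0}(s)\big)^2\le\|A\|^2d(s)^2 .
\]
The $p-1$ terms of the sum have the same law. Cutting them off at $1$ and
taking expectations shows that each is negligible. Since $D^T\to D^0$, part
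(ii) holds at $T=0$ too. This completes the proof of the theorem.

\section{Exact dynamics versus short-memory approximation}

The short-memory approximation of \cite{BBV03} keeps in (\ref{sc}) only the
entries $\chi(s)=G(s+1,s)$ of the response matrix. By (\ref{eff}), $\chi(s)$
is twice the density of $h(s)+T\gamma(s)$ at zero, i.e., the mean slope of the
gain function. Relations (\ref{hrec}) and (\ref{rrec}) then become
\begin{align*}
 h(s+1)&=\xi m(s+1)+\chi(s)\big[h(s)-\xi m(s)+\alpha\sigma(s)\big]
   +\sqrt\alpha\,\phi(s+1),\\
 r(s+1)&=\tilde r(s+1)+\chi(s)\,r(s),
\end{align*}
with $R(s,s')=\chi(s')\cdots\chi(s-1)$. Up to the time label of $\tilde r$,
these are the recursion relations of the usual SNA.

As observed in \cite{BBV03}, $G(s+2,s)=0$. Indeed, $\theta(s)$ has no effect
on $\sigma(0),\dots,\sigma(s)$, and these are the only spins occurring in
$h(s+1)$. The two schemes therefore have the same kernel up to time $2$ and
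the same law of $(\xi,\sigma(0),\dots,\sigma(3))$. In particular, $m(1)$,
$m(2)$ and $m(3)$ are exact. At time $3$ the entries $R(3,2)$ and $R(3,1)$
still agree, but the exact value of the remaining one is
\[
 R(3,0)=\chi(2)\chi(1)\chi(0)+G(3,0).
\]

The last term never vanishes. Put $z(s)=\sqrt\alpha\,\eta(s)+T\gamma(s)$ and
$c=\xi m(2)+\alpha\chi(1)\chi(0)\sigma(0)$. Then
\[
 \sigma(1)=\sgn\big(\xi m(0)+\theta(0)+z(0)\big),\qquad
 \sigma(3)=\sgn\big(c+\alpha\chi(1)\sigma(1)+z(2)\big).
\]
Since $D$ is positive definite, $\chi(1)>0$ and the joint density $\omega$ of
$z(0)$ and $z(2)$ is smooth and positive. Differentiating with respect to
$\theta(0)$ gives
\[
 G(3,0)=2\,\E_{\xi,\sigma(0)}\int_{|z+c|<\alpha\chi(1)}
 \omega\big(-\xi m(0),z\big)\,dz>0 .
\]
For all $\alpha>0$ and $T\ge0$, the approximation thus misses a non-zero
contribution $\alpha G(3,0)\sigma(0)$ to the mean of $h(3)$ given
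$(\xi,\sigma(0))$. This is the extra term found in \cite{BBV03} in the
expression for $m(4)$.

\section{Concluding remarks}

We have proved the exact recursion relations for the local field and the
residual overlaps of the fully connected Little-Hopfield model, starting from
the microscopic dynamics. Both follow from the expansion (\ref{lan}). The
noise is the Gaussian field $u$ of the reduced network, and the retarded
self-interaction is its covariance with the variable $v$ that enters the ratio
of path probabilities. Feedback loops of all lengths are contained in this one
covariance, so they never have to be enumerated or estimated separately.

As in \cite{BBV03}, the number of time steps is fixed while $N\to\infty$, and
the proof gives no rate of convergence. We have not reconsidered the numerical
study of that paper or its applications to diluted and sequence processing
networks.

\end{document}
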